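# On the relative complexity of interval and scenario uncertainty in minmax regret combinatorial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For arbitrary combinatorial optimization problems with an additive objective, we compare the minmax regret version with a list of scenarios and the version with interval data. We prove two implications, assuming that satisfiability requires circuits of size $2^{s^{\Omega(1)}}$ for all large input lengths $s$. If weights of both signs are allowed and the version with two scenarios is solvable in quasi-polynomial time, then so is the interval version. If weights are nonnegative and the version with arbitrarily many scenarios is solvable in quasi-polynomial time, then the interval version has a quasi-polynomial approximation scheme. We also construct, without any assumption, a problem with nonnegative weights whose interval version is strongly NP-hard, while its version with $K$ scenarios is solvable in time $2^{(\log K)^{O(1)}}$ times a polynomial. To our knowledge, this is the first combinatorial problem for which intervals are shown to be the harder model in this sense.

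**Key words.** minmax regret – complexity – approximation scheme – robust optimization

## 1. Introduction

In minmax regret optimization, a solution is chosen before the weights are known, and it is judged by its largest possible loss against the optimum. The possible weights are usually described in one of two ways: by an explicit list of scenarios, or by an interval for each weight. Complexity results for both models are collected in [2,18].

These results are mostly obtained for one problem and one model at a time. Shortest path and spanning tree are NP-hard in both models [6,18]. Minimum cut with nonnegative weights is polynomial with intervals and with a fixed number of scenarios, but strongly NP-hard when the number of scenarios is unbounded [1]. Among the general results for intervals are the 2-approximation given by the midpoint scenario [16] and a $\Sigma_2^p$-completeness theorem for a large class of problems that are NP-hard already without uncertainty [11]. Approximation schemes do not exist in general unless P = NP, even for spanning trees [17].

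Averbakh [5] was the first to separate the two models. He showed that selecting $p$ out of $m$ elements is polynomial with intervals and NP-hard with two scenarios, and concluded that the two complexities are not directly related. The opposite separation is known for linear programming [7,17], where the scenario version is easy because the feasible set is convex. For combinatorial problems we know of neither an opposite separation nor a theorem excluding one.

In this paper we study what tractability with scenarios implies about intervals. The answer depends on the signs of the weights. The first two results below assume that satisfiability has no subexponential circuits (Assumption 1), and they place no restriction on the structure of the feasible sets.

1) With weights of arbitrary sign, as in [5], the version with two scenarios is solvable in quasi-polynomial time if and only if all feasible sets can be listed in quasi-polynomial time. In that case the interval version is quasi-polynomial too (Theorem 1). So, up to quasi-polynomial time, only Averbakh's direction of separation is possible.

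2) With nonnegative weights, if the version with an unbounded number of scenarios is solvable in quasi-polynomial time, then the interval version has a quasi-polynomial approximation scheme (Theorem 2).

3) There is a problem with nonnegative weights whose interval version is strongly NP-hard, and whose scenario version is polynomial for any fixed number of scenarios and quasi-polynomial for an unbounded number (Theorem 3). So "approximation scheme" in 2) cannot be replaced by "exact algorithm". The problem is constructed for this purpose and is not a classical one.

The main results are 2) and 3). Result 1) is a short application of the Sauer–Shelah lemma, in the way that lemma is used for mechanism design in [22]. This argument fails for nonnegative weights: the problem in 3) has far too many minimal feasible sets to list. For 2) we show instead that every problem with a tractable scenario version satisfies a sampling theorem resembling Karger's theorem for cuts [15]. For 3) we use error-correcting codes.

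Section 2 contains the definitions. Weights of arbitrary sign are treated in Sect. 3 and nonnegative weights in Sect. 4. Section 5 develops the code used for the separating example of Sect. 6.

## 2. Notation and definitions

An instance of a *combinatorial optimization problem* is a string that lists a ground set $E$, $|E|=m$, and determines a nonempty family $A\subseteq 2^E$ of *feasible sets*. For a vector $v$ indexed by $E$, put $v(X)=\sum_{e\in X}v_e$. A *scenario* $S$ is a vector $w^S$ of weights, and $F(S,X)=w^S(X)$. We use the problem names of [5].

**Problem OPT($S$).** Find $X\in A$ with the smallest $F(S,X)$.

Its optimal value is $F^*(S)$. Given a set $SS$ of scenarios, let

$$REGR(X,Y)=\max_{S\in SS}\,(F(S,X)-F(S,Y)),\qquad Z(X)=\max_{Y\in A}REGR(X,Y),\qquad Z^*=\min_{X\in A}Z(X).$$

**Problem ROB1.** Given bounds $w^-\le w^+$, minimize $Z(X)$ over $A$ for $SS=\prod_e[w_e^-,w_e^+]$.

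**Problem ROB2.** Given a list $SS$ of $K$ scenarios, minimize $Z(X)$ over $A$.

Input numbers are rational and written in binary, and $N\ge4$ bounds the length of the input. The number $K$ is part of the input unless stated otherwise. *Quasi-polynomial* means $2^{(\log N)^{O(1)}}$.

Theorems 1 and 2 use the following hypothesis. It is a weak form of the nonuniform exponential time hypothesis, required for all large lengths.

**Assumption 1.** *There is $\sigma>0$ such that, for all sufficiently large $s$, no Boolean circuit of size $2^{s^\sigma}$ decides the satisfiability of all formulas of length $s$.*

For Problem ROB1 put $d=w^+-w^-$. The next observation is immediate from the definitions.

**Observation 1.** For all $X,Y\in A$,

$$REGR(X,Y)=w^+(X\setminus Y)-w^-(Y\setminus X)=w^-(X)-w^-(Y)+d(X\setminus Y),\tag{1}$$

$$Z(X)\le Z(Y)+REGR(X,Y),\qquad d(X\triangle Y)\le Z(X)+Z(Y).\tag{2}$$

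The value $Z(X)$ is found by solving Problem OPT($S$) once, with weights $w^+$ on $X$ and $w^-$ elsewhere [5].

A *packing inequality* has the form $v(X)\le b$ with $v\ge0$.

**Problem PACK.** Given $K$ packing inequalities, find $X\in A$ satisfying all of them, or report that there is none.

**Observation 2.** Problem PACK and Problem ROB2 with nonnegative weights reduce to each other by polynomially many calls, without increasing $K$.

*Proof.* Scale all data to integers. With an algorithm for Problem PACK, binary search gives each $F^*(S)$. It then gives the least $z$ for which the system $F(S,X)\le F^*(S)+z$, $S\in SS$, has a solution in $A$.

Conversely, consider inequalities $v^k(X)\le b_k$, and compute $o_k=\min_{X\in A}v^k(X)$. If $o_k>b_k$ for some $k$, there is no solution. Otherwise use the scenarios $v^k/(b_k+\frac12-o_k)$. Then $Z(X)\le1$ if and only if $X$ satisfies all the inequalities. □

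## 3. The case of weights of arbitrary sign

**Theorem 1.** *Under Assumption 1, the following are equivalent for any combinatorial optimization problem with weights of arbitrary sign:*

*a) Problem ROB2 with two scenarios is solvable in quasi-polynomial time;*

*b) the family $A$ can be listed in quasi-polynomial time;*

*c) Problem ROB2 is solvable in quasi-polynomial time.*

*Each of them implies that Problem ROB1 is solvable in quasi-polynomial time.*

*Proof.* Clearly b) implies c), and c) implies a). By (1), b) also implies the last claim. Suppose that a) holds.

Consider an instance of length $N$ and a largest set $T\subseteq E$ *shattered* by $A$. This means that every subset of $T$ equals $X\cap T$ for some $X\in A$. Take a Subset Sum instance with at most $|T|$ positive integers of total $B$ and with target $t$, $0<t<B$. Place the integers on elements of $T$ and zeros elsewhere, obtaining a vector $v$. The values $v(X)$, $X\in A$, are exactly the subset sums. For the two scenarios $(B-t)v$ and $-tv$,

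$$Z(X)=\max\{(B-t)\,v(X),\ t\,(B-v(X))\}.$$

This is at most $t(B-t)$ if and only if $v(X)=t$.

Subset Sum is NP-complete. Hardwiring the instance and $T$ therefore gives circuits of size $2^{(\log N)^{O(1)}}$ for satisfiability of formulas of length $|T|^{\Omega(1)}$. By Assumption 1, $|T|\le(\log N)^{O(1)}$. The Sauer–Shelah lemma [26] gives $|A|\le(m+1)^{|T|}$, which is quasi-polynomial.

Finally, let $E_0,E_1\subseteq E$ be disjoint. Some feasible set contains $E_1$ and avoids $E_0$ if and only if $F^*(S)=-|E_1|$ for the weights $-1$ on $E_1$, $1$ on $E_0$ and $0$ elsewhere. Backtracking lists $A$ with $O(m|A|)$ such tests. □

*Remark.* If all feasible sets of an instance have the same cardinality, then adding a constant to all weights of a scenario changes no regret. For such problems Theorem 1 holds with nonnegative weights as well.

## 4. The case of nonnegative weights

Throughout this section, weights are nonnegative, Assumption 1 holds, and Problem ROB2 is solvable in quasi-polynomial time. By Observation 2, so is Problem PACK.

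We use the following consequence of the PCP theorem [4] and derandomized graph products [3].

**Fact 1.** *There is an integer $c$ such that for every integer $g\ge2$ there is $\rho\in[g^{-c},1]$ with the following property. For all $s$ and all $n\ge(sg)^c$, a formula of length $s$ can be transformed in time $n^{O(1)}$ into a graph on $n$ vertices. If the formula is satisfiable, the graph has an independent set of size at least $\rho n$. Otherwise all its independent sets have size at most $\rho n/g$.*

To get exactly $n$ vertices, take disjoint copies of the product graph and add vertices adjacent to all others. This costs a factor of 2 in $\rho$ and in the gap.

A *sample of intensity* $v\ge0$ is a random vector $R$ whose coordinates are independent Poisson variables with means $v_e$. It *meets* $X$ if $R(X)>0$.

**Lemma 1.** *There is a constant $C$ with the following property. Let $B$ consist of the sets in $A$ that satisfy two given packing inequalities, and let $N$ bound the length of the instance together with these inequalities. Suppose that a vector $v\ge0$, a number $\delta>0$ and an integer $\Lambda\ge1$ satisfy $\delta\le v(X)\le\Lambda\delta$ for all $X\in B$. Put $\tau=(\Lambda\log N)^C$. Then, with probability at least $3/4$, a sample of intensity $(\tau/\delta)v$ meets all members of $B$.*

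*Proof.* Assume $B\ne\emptyset$. Scale $v$ so that $\min_{X\in B}v(X)=v(X_1)=1$. Then $\delta\le1$, and $v(X)\le\Lambda$ on $B$. It suffices to prove the conclusion for intensity $tv$ with some $t\le\tau$. For a sample $R_t$ of intensity $tv$, put

$$W_t=\min_{X\in B}R_t(X)/t,\qquad u(t)=\mathbf E\,W_t .$$

Since $W_t\le R_t(X_1)/t$, we have $\mathbf E\,W_t^2\le1+1/t$. If $t\ge100$ and $u(t)\ge0.9$, it follows that $\Pr[W_t>0]\ge u(t)^2/\mathbf E\,W_t^2>3/4$. So we need such a $t$ that is polynomial in $\lambda=\Lambda\log N$.

Let $T=20000m$. For $t\ge T$, the Chernoff bound and a union bound over $2^m$ sets give $\Pr[W_t<0.97]\le0.01$, and hence $u(t)\ge0.95$. Put $g=\lceil2400\Lambda\ln T\rceil$, take $\rho$ from Fact 1, and let

$$\eta=\frac{\rho}{80\ln T},\qquad \kappa=\lceil c_1\eta^{-2}\ln(T\Lambda/\eta)\rceil,$$

where $c_1$ is a large absolute constant. The numbers $g$, $1/\eta$ and $\kappa$ are $\lambda^{O(1)}$. Let $s=\lceil\lambda^{c_2}\rceil$, with $c_2$ to be chosen, and define

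$$n_0=(sg)^c,\qquad n_{i+1}=n_i+\lfloor\rho n_i\rfloor .$$

We claim that $u(\kappa n_0)\ge0.9$, which proves the lemma.

Suppose not. As $n_{i+1}\ge(1+\rho/2)n_i$, the sequence $\kappa n_i$ reaches $T$ within $(4/\rho)\ln T$ steps. Hence there are consecutive terms $n'<n\le2T$ with

$$u(\kappa n)-u(\kappa n')\ge\eta,\qquad n-n'\le\rho n.\tag{3}$$

We use this increase to decide satisfiability.

Transform a formula of length $s$ into a graph on vertices $1,\dots,n$ by Fact 1. Draw independent samples $R^1,\dots,R^n$ of intensity $\kappa v$. For an integer $b$ with $0\le b\le3\Lambda\kappa$, call $X\in B$ *$b$-good* if $R^i(X)\le3\Lambda\kappa$ for all $i$ and the vertices $i$ with $R^i(X)>b$ form an independent set. Let $V=b/\kappa$ for the least $b$ such that a $b$-good set exists, and let $V=3\Lambda$ if there is no such $b$.

*The formula is unsatisfiable.* Realize $R_{\kappa n}$ as $\sum_iR^i$. A $b$-good set $X$ has $R_{\kappa n}(X)\le nb+3\Lambda\kappa\rho n/g$. Since $3\Lambda\rho/g\le\eta/10$, we get $V\ge\min\{W_{\kappa n},3\Lambda\}-\eta/10$. Also

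$$\mathbf E\,(W_{\kappa n}-3\Lambda)^+\le\mathbf E\,\bigl|R_{\kappa n}(X_1)/(\kappa n)-1\bigr|\le\kappa^{-1/2}\le\eta/10.$$

Thus $\mathbf E\,V\ge u(\kappa n)-\eta/5$.

*The formula is satisfiable.* Let $I$ be an independent set of size $n-n'$. Realize $R_{\kappa n'}$ as $\sum_{i\notin I}R^i$. Choose a set $X$ attaining $W=W_{\kappa n'}$ as a function of this sum only. Given the sum, $R^i(X)$ is binomial with mean $\kappa W$ for $i\notin I$, and Poisson with mean at most $\Lambda\kappa$ for $i\in I$. By Chernoff bounds, the inequalities

$$W\le2,\qquad R^i(X)\le\kappa(W+\eta/10)\ \ (i\notin I),\qquad R^i(X)\le3\Lambda\kappa\ \ (i\in I)$$

all hold except with probability $O(n)e^{-\Omega(\eta^2\kappa)}\le\eta/(30\Lambda)$. When they hold, $V\le W+\eta/10$. Thus $\mathbf E\,V\le u(\kappa n')+\eta/5$.

By (3), the bounds in the two cases differ by at least $3\eta/5$. Comparing the average of $O(s\Lambda^2/\eta^2)$ independent values of $V$ with a fixed threshold decides satisfiability with error probability below $2^{-s}$. So some fixed choice of all the samples is correct for all formulas of length $s$. We hardwire it, with coordinates truncated at $3\Lambda\kappa+1$; the truncation does not affect $V$.

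It remains to compute $V$. The conditions $R^i(X)\le3\Lambda\kappa$ are packing inequalities. The independence condition is expressed by the packing inequalities $|X\cap U|\le|U|-1$, one for each $U\subseteq E$ with $|U|\le2b+2$ such that $R^i(U)>b$ and $R^{i'}(U)>b$ for some edge $ii'$. So $V$ is obtained from $3\Lambda\kappa+1$ instances of Problem PACK, each of length $N^{O(\Lambda\kappa)}$.

Since $s\le n=O(N)$, the resulting circuit has size at most $2^{\lambda^{c_3}}$, where $c_3$ does not depend on $c_2$. For large $c_2$ this contradicts Assumption 1. □

We now turn to Problem ROB1. Let $1/\varepsilon$ be a positive integer, and put

$$\gamma=\frac{\varepsilon}{2+2\varepsilon},\qquad\delta=\gamma\varepsilon,\qquad\Lambda=\frac{2}{\gamma\delta}.$$

Let $\tau$ be given by Lemma 1, with $N$ replaced by a sufficiently large polynomial in $N$ and $1/\varepsilon$. The algorithm deletes a random set of elements, tries all small corrections of this set, and solves a problem without uncertainty on what remains.

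**Algorithm 1.**

1. Find an optimal set $M$ for the weights $(w^-+w^+)/2$. If $Z(M)=0$, output $M$. Otherwise divide $w^-$ and $w^+$ by $Z(M)$.
2. Let $Q$ be the support of a sample of intensity $(\tau/\delta)d$.
3. For every $D\subseteq E$ with $|D|\le24\tau/\delta$, minimize $w^-(X)+\gamma d(X)$ over the feasible sets disjoint from $(Q\setminus M)\triangle D$, if there are any.
4. Among $M$ and the sets found, output one with the smallest $Z(X)$.

Each minimization in Step 3 is an instance of Problem OPT($S$) with prohibitive weights on the excluded elements.

**Theorem 2.** *Suppose that Assumption 1 holds and that Problem ROB2 with nonnegative weights is solvable in quasi-polynomial time. Then, for every $\varepsilon\in(0,1]$, a solution of Problem ROB1 with nonnegative weights having $Z(X)\le(1+\varepsilon)Z^*$ can be found deterministically in time $2^{(\varepsilon^{-1}\log N)^{O(1)}}$.*

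*Proof.* We first show that Algorithm 1 achieves the ratio $1+3\varepsilon$ with probability at least $5/8$. By [16], $Z(M)\le2Z^*$. So after Step 1 we have $Z(M)=1$ and $\frac12\le Z^*\le1$.

Let $X^*$ be optimal, and let $X^0$ minimize $Z(X)+\varepsilon w^+(X)$ over $A$. Since $w^+(X^*)-w^+(X^0)\le Z^*$,

$$Z(X^0)\le(1+\varepsilon)Z^*\le2.\tag{4}$$

For $X\in A$ write

$$\Delta=w^-(X)-w^-(X^0),\qquad a=d(X\setminus X^0),\qquad b=d(X^0\setminus X).$$

By (1), (2) and the choice of $X^0$, we have $0\le(\Delta+a)+\varepsilon(\Delta+a-b)$. Equivalently,

$$\Delta+a\ge2\gamma b.\tag{5}$$

Let $B$ be the family of all $X\in A$ with $\Delta-2\gamma b\le-\delta$ and $a\le2/\gamma$. Both conditions are packing inequalities, because $-b=d(X\cap X^0)-d(X^0)$. By (5), every member of $B$ has $\delta\le a\le\Lambda\delta$. Apply Lemma 1 with $v=d$ outside $X^0$ and $v=0$ on $X^0$. With probability at least $3/4$, the set $Q\setminus X^0$ intersects all members of $B$.

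By (2) and (4), $d(M\triangle X^0)\le3$. By Markov's inequality, the set $D=Q\cap(M\triangle X^0)$ has at most $24\tau/\delta$ elements with probability at least $7/8$.

Suppose that both events occur. For this $D$, Step 3 excludes exactly $Q\setminus X^0$. The set $X^0$ survives, so Step 3 finds a set $X\notin B$ with

$$\Delta+\gamma(a-b)\le0.\tag{6}$$

Then $\gamma a\le b-\Delta=REGR(X^0,X)\le2$. As $X\notin B$, we must have $\Delta>2\gamma b-\delta$. Together with (6), this gives $a+b<\delta/\gamma=\varepsilon$. Using (6) again, $REGR(X,X^0)=\Delta+a\le a+b<\varepsilon$. By (2) and (4),

$$Z(X)\le(1+\varepsilon)Z^*+\varepsilon\le(1+3\varepsilon)Z^*.$$

There are at most $(m+1)^{24\tau/\delta}$ choices of $D$, so the running time is as stated. Rounding the sampling probabilities to polynomially many bits keeps the success probability above $1/2$.

Finally, we remove the randomness. Satisfiability is decidable in time $2^{O(s)}$. By [8], Assumption 1 therefore yields, for every $L$, a generator that fools circuits of size $L$ with error $1/10$, has seed length $(\log L)^{O(1)}$, and runs in time $2^{(\log L)^{O(1)}}$. For a fixed input, success of Algorithm 1 is tested by a circuit of size $2^{(\varepsilon^{-1}\log N)^{O(1)}}$ with $Z^*$ hardwired. So we may run the algorithm on all seeds and keep the best output. Replacing $\varepsilon$ by $1/\lceil3/\varepsilon\rceil$ completes the proof. □

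Assumption 1 excludes quasi-polynomial algorithms for NP-hard problems. Thus we have

**Corollary 1.** *Under Assumption 1 and with nonnegative weights, if Problem ROB1 is NP-hard to approximate within some constant factor greater than 1, then Problem ROB2 has no quasi-polynomial algorithm.*

## 5. A code with forbidden patterns

Assumption 1 is not used in this section or the next. We construct a binary code and a family of *patterns*, which are partial assignments that agree with no codeword. The main property is that a short list of inequalities cannot exclude all patterns without excluding almost all codewords. The few remaining codewords can then be listed.

We first need to know that a polytope with not too many facets cannot distinguish bounded independence from full independence. Results of this type are known for DNF formulas [9,25] and for functions of a few halfspaces [10], and [20] gives a special generator for polytopes. We need a statement that applies to a particular code. Crude parameters suffice, and we give a proof. It uses three known facts.

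**Fact 2** (Kane [14]). *An intersection of $K$ halfspaces on $\{0,1\}^n$ has average sensitivity $O(\sqrt{n\log 2K})$.*

**Fact 3** ([19], Chapter 4). *A CNF formula of width $w$ is within $\xi$ of its Fourier truncation to degree $O(w\log(1/\xi))$, in the $L_2$ norm of the uniform distribution.*

**Fact 4** (Bernstein's theorem). *Let a function be analytic and bounded by 1 in the Bernstein ellipse with parameter $1+\beta$ around a real interval, $0<\beta\le1$. On this interval it is within $\xi$ of a polynomial of degree $O(\beta^{-1}\log(2/(\beta\xi)))$.*

The *range* of a function is its maximum minus its minimum. A distribution is *$w$-wise independent* if any $w$ coordinates are jointly uniform.

**Lemma 2.** *Let $\nu$ be a sufficiently large integer, $n=\nu^{100}$, $\ell\le\nu$ and $K\le2^\nu$. Let*

$$P=\Bigl\{z\in(\{0,1\}^\ell)^n:\ \sum_{i=1}^n\varphi_{ki}(z_i)\le b_k,\ \ k=1,\dots,K\Bigr\},$$

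*where the range of each $\varphi_{ki}$ is at most $\nu$ times its standard deviation. If $\mu$ is $\nu^{90}$-wise independent and $U$ is uniform, then $|\mu(P)-U(P)|\le0.1$.*

*Proof.* We may assume that each $\varphi_{ki}$ has minimum 0. The *head* of inequality $k$ consists of the $h=\nu^{85}$ indices $i$ with the largest ranges, and the other indices form its *tail*. Let $r_k$ be the smallest range in the head. Let $P_t$ be defined like $P$, with right-hand sides $b_k+tr_k$. Put $\theta=\nu^{20}$ and $\xi=1/(1000K)$.

*Step 1: the boundary is small.* We argue as in [20]. Let $z,z'$ be independent and uniform. If $\varphi_{ki}$ has range $r$, then $\varphi_{ki}(z_i')-\varphi_{ki}(z_i)$ is symmetric, is bounded by $r$, and has second moment at least $2r^2/\nu^2$. So it is at least $r/\nu$ with probability at least $1/(2\nu^2)$. Hence, except with probability $Ke^{-h/(16\nu^2)}$, every inequality $k$ has at least $h/(4\nu^2)$ indices at which this difference is at least $r_k/\nu$.

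If in addition $z\in P_t\setminus P_{t-1/\nu}$, there are at least $h/(4\nu^2)$ indices $i$ for which replacing $z_i$ by $z_i'$ leads out of $P_t$. Given the pairs $\{z_i,z_i'\}$, the point $z$ is a uniform vertex of a cube on which $P_t$ is an intersection of $K$ halfspaces. By Fact 2, the expected number of such indices is $O(\nu^{51})$. Therefore $U(P_t\setminus P_{t-1/\nu})=O(\nu^{-32})$ for every $t$. Summing $4\theta\nu$ of these bounds,

$$U(P_{2\theta}\setminus P_{-2\theta})=O(\nu^{-11}).\tag{7}$$

*Step 2: soft inequalities.* Fix $t\in\{-\theta,\theta\}$, and let $W=\lceil(4n/\theta)\ln(1/\xi)\rceil=O(\nu^{81})$. If $r_k=0$, inequality $k$ involves only its head, and we let $a_k(z)$ be its indicator. Otherwise put

$$y=\frac12+\frac{\sum_{i\in\rm tail}\varphi_{ki}(z_i)}{2nr_k},\qquad y_0=\max\Bigl\{\frac14,\ \frac12+\frac{b_k+tr_k-\sum_{i\in\rm head}\varphi_{ki}(z_i)}{2nr_k}\Bigr\},$$

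and $a_k(z)=\exp(-(y/y_0)^W)$. Note that $y\in[\frac12,1]$.

If $z$ satisfies inequality $k$ of $P_{t-\theta}$, then $y_0/y\ge1+\theta/(2n)$, and so $a_k\ge1-\xi$. If $z$ violates inequality $k$ of $P_{t+\theta}$, then $y/y_0\ge1+\theta/(2n)$, and so $a_k\le\xi$. With $A_k=a_1\cdots a_k$ we obtain

$$\mathbf 1_{P_{t-\theta}}-K\xi\le A_K\le\mathbf 1_{P_{t+\theta}}+\xi.\tag{8}$$

*Step 3: approximations of low degree.* Say that a function has *degree* at most $D$ if it is a sum of functions each depending on at most $D$ of the $z_i$.

For fixed head coordinates, $\exp(-(y/y_0)^W)$ is an entire function of $y$, bounded by 1 in the sector $|\arg y|\le\pi/(2W)$. This sector contains a Bernstein ellipse around $[\frac12,1]$ with parameter $1+\Omega(1/W)$. Also, $y$ has degree 1. By Fact 4, there is $\tilde a_k$ of degree $h+O(W\log(W/\xi))=O(\nu^{85})$ with $|\tilde a_k-a_k|\le\xi$ everywhere. If $r_k=0$, take $\tilde a_k=a_k$.

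Next we write $a_k$ as an average of CNF formulas, in the spirit of [21]. A random *test* is, with probability $1/2$, always true. Otherwise it picks an index $i\le n$ and a number $x\in(0,r_k)$ uniformly, and is true if $i$ is in the tail and $\varphi_{ki}(z_i)>x$. So a test is true at $z$ with probability $y$. For each value of the head coordinates, take a Poisson number of *terms*, with mean $y_0^{-W}$. Each term requires this value of the head and the truth of $W$ independent tests. The probability that no term is true at $z$ is exactly $a_k(z)$.

A term depends on at most $(h+W)\ell=O(\nu^{86})$ bits. Hence $a_k$ is an average of CNF formulas of this width, which is also clear when $r_k=0$. Taking independent conjunctions, the same holds for $A_k$. Fourier truncation is linear, so Fact 3 gives $\tilde A_k$ of degree $O(\nu^{87})$ with $\|A_k-\tilde A_k\|_U\le\xi$ and $\|\tilde A_k\|_U\le1$. Here and below, norms are $L_2$ norms.

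*Step 4: telescoping.* Put $A_0=\tilde A_0=1$ and $e_k=\tilde A_k-\tilde a_k\tilde A_{k-1}$. Then

$$\tilde A_k-A_k=e_k+(\tilde a_k-a_k)\tilde A_{k-1}+a_k(\tilde A_{k-1}-A_{k-1}).\tag{9}$$

Under $U$, this identity gives $\|e_k\|_U\le3\xi$. The squares of $e_k$ and $\tilde A_{k-1}$ have degree less than $\nu^{90}$, so these two functions have the same norms under $\mu$ as under $U$. Now (9) and $0\le a_k\le1$ give $\|\tilde A_k-A_k\|_\mu\le4k\xi$ by induction. Since $\mathbf E_\mu\tilde A_K=\mathbf E_U\tilde A_K$, we get $|\mathbf E_\mu A_K-\mathbf E_UA_K|\le5K\xi$. Applying (8) for $t=-\theta$ and for $t=\theta$,

$$U(P_{-2\theta})-7K\xi\le\mu(P)\le U(P_{2\theta})+7K\xi .$$

The lemma follows from (7). □

The code also uses Trevisan's extractor [27], in the strong form given in [24]. It is linear for each seed when it is built from a linear code.

**Fact 5.** *For all large $\alpha$ one can construct, in time $\alpha^{O(1)}$, linear maps $T_1,\dots,T_D:\mathbb F_2^{\alpha^4}\to\mathbb F_2^\alpha$ with $D=\alpha^{O(1)}$ and the following property. If $u$ is uniform in a set of size at least $2^{\alpha^2}$ and $i$ is an independent uniform index, then $(i,T_iu)$ is within total variation distance $1/4$ of uniform.*

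**The code.** We define injective $\mathbb F_2$-linear maps $C_j:\mathbb F_2^{\ell_j}\to\mathbb F_2^{n_j}$ for $j\ge0$. Let $\ell_0=n_0$ be a large constant power of two, and let $C_0$ be the identity. Given $C_j$, choose the following parameters.

- $\nu=\nu_j$ is the least power of two with $\nu\ge2n_j$.
- $q=q_j=2^f$, where $f$ is the least power of two with $q\ge\nu^{800}$. Thus $q\le\nu^{1600}$.
- $s=\ell_j/f$, $\ \alpha=\ell_j\nu^{90}$ and $\ell_{j+1}=\alpha^4$.

We identify $\mathbb F_2^{\ell_j}$ with $\mathbb F_q^s$ and call its elements *symbols*. We use two codes over this alphabet.

The first is the Parvaresh–Vardy code [23]. View $u\in\mathbb F_2^{\ell_{j+1}}$ as a polynomial over $\mathbb F_q$ of degree less than $\ell_{j+1}/f$. Fix an irreducible polynomial $G$ of degree $\ell_{j+1}/f$, and let $u_i=u^{q^{i/2}}\bmod G$. The word $PV(u)$ consists of the $q$ symbols $(u_0(x),\dots,u_{s-1}(x))$, $x\in\mathbb F_q$. This map is injective. It is $\mathbb F_2$-linear because $\sqrt q$ is a power of two.

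The second is the folded Reed–Solomon code [12]. Let $\omega$ generate $\mathbb F_q^*$. View $p\in\mathbb F_2^\alpha$ as a polynomial over $\mathbb F_q$ of degree less than $s\nu^{90}$. The word $RS_0(p)$ consists of the symbols

$$(p(\omega^{is}),\dots,p(\omega^{is+s-1})),\qquad0\le i<\nu^{100}.$$

The word $RS_1(p)$ is defined in the same way from $p+x^{s\nu^{90}}$. Polynomial interpolation gives

**Observation 3.** For uniform $p$, each of $RS_0(p)$ and $RS_1(p)$ is $\nu^{90}$-wise independent. No word $RS_0(p)$ equals a word $RS_1(p')$.

The word $C_{j+1}(u)$ is obtained by applying $C_j$ to every symbol of

$$PV(u),\ RS_0(T_1u),\ \dots,\ RS_0(T_Du).$$

Thus $q_jn_j\le n_{j+1}\le\nu_j^{O(1)}$ and $\nu_j^{360}\le\ell_{j+1}\le\nu_j^{364}$. Consequently $n_j$, $\nu_j$, $q_j$ and $\ell_{j+1}$ are at most $\ell_j^{O(1)}$, with absolute constants. In particular, if $\ell_0$ is large then $f\le\ell_j$, and $s$ is an integer since both numbers are powers of two. The map $C_j$ is computable in time polynomial in $\ell_j$.

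The next lemma is the list recovery argument of [12,13,23].

**Lemma 3.** *Let $\mathcal L$ be a nonempty set of fewer than $\nu^s$ symbols. At most $\sqrt q\,|\mathcal L|$ words $PV(u)$ have all their symbols in $\mathcal L$. These words, and all words $RS_1(p)$ with this property, can be listed in time $(q|\mathcal L|)^{O(1)}$.*

*Proof.* For $PV$, let $h=g=\sqrt q$ and $\Omega=\mathbb F_q$. For $RS_1$, let $h=\nu$, $g=q$ and $\Omega=\{\omega^{is}:0\le i<\nu^{100}\}$, and let $G$ be the irreducible polynomial $x^{q-1}-\omega$. Note that $p(x)^q\equiv p(\omega x)$ modulo this polynomial. In both cases, a word comes from a polynomial $p$ of degree less than $\deg G$. Its symbols are $(p_0(x),\dots,p_{s-1}(x))$, $x\in\Omega$, where $p_i=p^{g^i}\bmod G$. Our parameters give $|\Omega|>sh\max_i\deg p_i$.

Let $r$ be least with $h^r>|\mathcal L|$; then $r\le s$. By linear algebra, find a nonzero polynomial $Q(Y_0,\dots,Y_{r-1})$, with individual degrees less than $h$, that vanishes on the first $r$ coordinates of every symbol in $\mathcal L$.

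If all symbols of the word of $p$ lie in $\mathcal L$, then $Q(p_0,\dots,p_{r-1})$ vanishes on $\Omega$ and has degree less than $|\Omega|$, so it is zero. Hence $p$ is a root of $Q(Y,Y^g,\dots,Y^{g^{r-1}})$ in the field $\mathbb F_q[x]/(G)$. As $h\le g$, this polynomial is nonzero, and its degree is less than $g^r$. We have $g^r\le\sqrt q\,|\mathcal L|$ in the first case and $g^r\le(\nu|\mathcal L|)^{1600}$ in the second. In characteristic two, roots can be found in deterministic polynomial time. □

**Patterns.** Fix $J\ge1$. The set of all $n_J$ positions of a codeword is the *node* of level $J$. Following the definition of $C_{j+1}$, a node of level $j+1$ splits into nodes of level $j$, one per symbol. They are grouped into one *identification block*, which holds $PV(u)$, and $D$ *test blocks of level $j$*, which hold the words $RS_0(T_iu)$. A *pattern* on a test block of level $j$ is an assignment of bits to that block obtained by applying $C_j$ to the symbols of some word $RS_1(p)$. Since $C_j$ is injective, Observation 3 gives

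**Observation 4.** Every codeword $C_J(u)$ differs from every pattern in at least one position of the pattern's block.

A *literal* is a pair (position, bit). For an assignment $\pi$ of bits to some positions, let $L(\pi)$ be its set of literals. Suppose that $K\ge2$ packing inequalities on the literals are given. Call $\pi$ *admissible* if $L(\pi)$ satisfies them. Restrictions of admissible assignments are admissible. The *list* of a node of level $j$ consists of all $u\in\mathbb F_2^{\ell_j}$ such that $C_j(u)$, placed on that node, is admissible.

Let $j_0$ be the least $j\ge0$ with $K\le2^{\nu_j}$. By minimality, $\ell_{j_0+1}\le(\log 2K)^{O(1)}$. In the following procedure, $B$ is a test block or the set of all positions.

**Procedure SEARCH($B$).** For $j=0,1,\dots,J$ do the following.

1. Compute the list of every node of level $j$ contained in $B$. If $j\le j_0+1$, use exhaustive search. Otherwise apply Lemma 3 to the union of the lists in the node's identification block, and keep the admissible candidates.
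2. Look for an admissible pattern on every test block of level $j$ contained in $B$. If $j\le j_0$, use exhaustive search. Otherwise apply Lemma 3 to the union of the lists in the block, and check the candidates. If an admissible pattern is found, output it and STOP.

An empty union of lists gives no candidates.

**Lemma 4.** *Procedure SEARCH($B$) finds an admissible pattern on a test block contained in $B$ if there is one. Otherwise it computes the lists of all nodes contained in $B$. Its running time is $2^{(\log K)^{O(1)}}$ times a polynomial in $n_J$ and the length of the inequalities.*

*Proof.* Each symbol of an admissible word lies in the list of its node, so no candidate is missed. The exhaustive searches are within the time bound. It remains to bound the lists to which Lemma 3 is applied. Suppose that the procedure reaches level $j_0+1$, and consider a node of this level in $B$. None of its test blocks carries an admissible pattern.

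Fix one of these test blocks, and put $j=j_0$. Let $\varphi_{ki}(z)$ be the contribution to inequality $k$ of the word $C_j(z)$ placed on the $i$th node of the block. Since $C_j$ is linear, $\varphi_{ki}$ is a constant plus a combination of at most $n_j$ distinct nontrivial characters of $\mathbb F_2^{\ell_j}$. Let $c$ be the vector of their coefficients. The standard deviation of $\varphi_{ki}$ is $\|c\|_2$, and its range is at most

$$2\|c\|_1\le2\sqrt{n_j}\,\|c\|_2\le\nu_j\|c\|_2 .$$

So Lemma 2 applies to both distributions in Observation 3. No word $RS_1(p)$ is admissible on the block. Hence at most a fraction $0.2$ of the words $RS_0(p)$ are admissible on it.

Therefore, for all $u$ in the list of the node and all $i$, the pairs $(i,T_iu)$ lie in one set of density at most $0.2$. By Fact 5, the list has fewer than $2^{\alpha^2}=2^{\sqrt{\ell_{j_0+1}}}$ members.

Put $L_{j_0+1}=2^{\sqrt{\ell_{j_0+1}}}$ and $L_{j+1}=q_j^2L_j$ for $j>j_0$. Then $L_j\le2^{\sqrt{\ell_j}}$ by induction. Suppose that the lists of level $j$ have at most $L_j$ members. A block has at most $q_j$ nodes, so the union of its lists has at most

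$$q_jL_j<2^{\ell_j/1600}\le\nu_j^{\,s}$$

symbols, as $\ell_0$ is large. Thus Lemma 3 applies, and it shows that the lists of level $j+1$ have at most $L_{j+1}$ members. Finally, $\prod_{j<J}q_j\le n_J$. So $L_j\le n_J^2L_{j_0+1}$ for all $j\le J$, which gives the time bound. □

## 6. A problem that is easy with scenarios and hard with intervals

An instance is given by a Boolean formula $\Phi$. Let $J\ge1$ be least such that $\ell_J$ is at least the number of variables of $\Phi$. Then $n_J$ is polynomial in the length of $\Phi$. The ground set $E$ consists of the $2n_J$ literals, an element $e_0$, and an element $e_B$ for each test block $B$. For a pattern $\pi$, let $\bar\pi$ be its bitwise complement. There are three types of feasible sets.

1. The sets $\{e_0\}\cup L(C_J(u))$, where the initial bits of $u$ form a satisfying assignment of $\Phi$.
2. The sets $\{e_0\}\cup L(\pi)$, where $\pi$ is a pattern.
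3. The sets consisting of $e_B$, all literals of the positions outside $B$, and $L(\bar\pi)$. Here $B$ is a test block, and $\pi$ is a pattern on a test block contained in $B$, possibly $B$ itself.

Membership in $A$ is decidable in polynomial time by linear algebra. Informally, a short list of scenarios cannot rule out all sets of type 2 unless it leaves few sets of type 1. Intervals can do so, because the sets of type 3 provide a separate worst-case alternative for every pattern.

**Theorem 3.** *For this problem with nonnegative weights:*

*a) Problem ROB2 with $K$ scenarios is solvable in time $2^{(\log K)^{O(1)}}N^{O(1)}$. In particular, it is polynomial for every fixed $K$ and quasi-polynomial when $K$ is part of the input.*

*b) Problem ROB1 is strongly NP-hard.*

*Proof.* a) By Observation 2, it suffices to solve Problem PACK. Repeating an inequality if necessary, assume $K\ge2$.

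For types 1 and 2, subtract the coefficients of $e_0$ from the right-hand sides, and run Procedure SEARCH on the set of all positions. If it finds a pattern, we have a solution of type 2. Otherwise there is no such solution, and we obtain all $u$ for which $C_J(u)$ is admissible. Testing them against $\Phi$ settles type 1.

For type 3, consider each test block $B$ in turn. Subtract from the right-hand sides the coefficients of $e_B$ and of all literals outside $B$. Interchange the coefficients of the two literals at each position of $B$. Then $\pi$ is admissible if and only if the set of type 3 defined by $B$ and $\pi$ satisfies the original inequalities. So Procedure SEARCH($B$) settles this case. The time bound follows from Lemma 4.

b) Put $H=n_J+1$. Assign the interval $[0,1]$ to every literal, $[H,H]$ to $e_0$, and $[\,|B|,2H]$ to $e_B$, where $|B|$ is the number of positions in $B$. We evaluate regrets by (1).

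Let $X$ be of type 3. For any $Y$ of type 2, $REGR(X,Y)\ge2H-H=H$.

Let $X$ be of type 2, with a pattern $\pi$ on a block $B$. Let $Y$ be the set of type 3 defined by the same $B$ and $\pi$. Then $X$ and $Y$ are disjoint, and $REGR(X,Y)=(H+|B|)-|B|=H$.

Let $X$ be of type 1. If $Y$ is of type 1 or 2, then $e_0\in Y$, so $REGR(X,Y)\le n_J=H-1$. If $Y$ is of type 3, defined by $B$ and $\pi$, then $Y$ contains all literals of $X$ outside $B$. By Observation 4, it also contains at least one literal of $X$ inside $B$. So

$$REGR(X,Y)\le(H+|B|-1)-|B|=H-1.$$

Thus $Z^*\le H-1$ if and only if a set of type 1 exists, that is, if and only if $\Phi$ is satisfiable. All bounds are integers of polynomial magnitude. □

Theorem 2 applies to this problem, and by b) an approximation with $\varepsilon=1/H$ decides satisfiability. Hence, under Assumption 1, the term $\varepsilon^{-1}$ in the running time of Theorem 2 cannot be replaced by $\log(2/\varepsilon)$.

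## 7. Conclusion

Under Assumption 1, the two models of uncertainty are related in one direction for every combinatorial optimization problem. A quasi-polynomial algorithm for scenarios gives a quasi-polynomial algorithm for intervals. This algorithm is exact when weights may have either sign, and it is an approximation scheme when weights are nonnegative. Our example shows that in the second case exact solution can remain strongly NP-hard. The selection problem of [5] shows that there is no such implication from intervals to scenarios.

Two questions about polynomial time remain open. We do not know whether Theorems 1 and 2 hold with "polynomial" in place of "quasi-polynomial" in both hypothesis and conclusion. We also do not know whether a combinatorial problem with an NP-hard interval version can be polynomial for an unbounded number of scenarios. The algorithm of Theorem 3 is guaranteed to be polynomial only for $K\le2^{(\log N)^c}$, with some constant $c>0$.

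## References

1. Aissi, H., Bazgan, C., Vanderpooten, D. (2008): Complexity of the min-max (regret) versions of min cut problems. Discrete Optim. **5**, 66–73
2. Aissi, H., Bazgan, C., Vanderpooten, D. (2009): Min-max and min-max regret versions of combinatorial optimization problems: a survey. Eur. J. Oper. Res. **197**, 427–438
3. Alon, N., Feige, U., Wigderson, A., Zuckerman, D. (1995): Derandomized graph products. Comput. Complexity **5**, 60–75
4. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M. (1998): Proof verification and the hardness of approximation problems. J. ACM **45**, 501–555
5. Averbakh, I. (2001): On the complexity of a class of combinatorial optimization problems with uncertainty. Math. Program. **90**, 263–272
6. Averbakh, I., Lebedev, V. (2004): Interval data minmax regret network optimization problems. Discrete Appl. Math. **138**, 289–301
7. Averbakh, I., Lebedev, V. (2005): On the complexity of minmax regret linear programming. Eur. J. Oper. Res. **160**, 227–231
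8. Babai, L., Fortnow, L., Nisan, N., Wigderson, A. (1993): BPP has subexponential time simulations unless EXPTIME has publishable proofs. Comput. Complexity **3**, 307–318
9. Bazzi, L. (2009): Polylogarithmic independence can fool DNF formulas. SIAM J. Comput. **38**, 2220–2272
10. Gopalan, P., O'Donnell, R., Wu, Y., Zuckerman, D. (2010): Fooling functions of halfspaces under product distributions. arXiv:1001.1593
11. Grüne, C., Orlin, J.B., Wulf, L. (2026): Linear objective problems: a complexity framework for bilevel optimization. arXiv:2611.11375
12. Guruswami, V., Rudra, A. (2008): Explicit codes achieving list decoding capacity: error-correction with optimal redundancy. IEEE Trans. Inform. Theory **54**, 135–150
13. Guruswami, V., Umans, C., Vadhan, S. (2009): Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. J. ACM **56**, Article 20
14. Kane, D.M. (2014): The average sensitivity of an intersection of half spaces. Res. Math. Sci. **1**, Article 13
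15. Karger, D.R. (1999): Random sampling in cut, flow, and network design problems. Math. Oper. Res. **24**, 383–413
16. Kasperski, A., Zieliński, P. (2006): An approximation algorithm for interval data minmax regret combinatorial optimization problems. Inform. Process. Lett. **97**, 177–180
17. Kasperski, A., Zieliński, P. (2026): Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935
18. Kouvelis, P., Yu, G. (1997): Robust Discrete Optimization and Its Applications. Kluwer, Boston
19. O'Donnell, R. (2014): Analysis of Boolean Functions. Cambridge University Press, New York
20. O'Donnell, R., Servedio, R.A., Tan, L.-Y. (2018): Fooling polytopes. arXiv:1808.04035
21. O'Donnell, R., Wimmer, K. (2007): Approximation by DNF: examples and counterexamples. In: Proc. 34th ICALP, 195–206
22. Papadimitriou, C., Schapira, M., Singer, Y. (2008): On the hardness of being truthful. In: Proc. 49th FOCS, 250–259
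23. Parvaresh, F., Vardy, A. (2005): Correcting errors beyond the Guruswami–Sudan radius in polynomial time. In: Proc. 46th FOCS, 285–294
24. Raz, R., Reingold, O., Vadhan, S. (2002): Extracting all the randomness and reducing the error in Trevisan's extractors. J. Comput. Syst. Sci. **65**, 97–128
25. Razborov, A. (2009): A simple proof of Bazzi's theorem. ACM Trans. Comput. Theory **1**, Article 3
26. Sauer, N. (1972): On the density of families of sets. J. Combin. Theory Ser. A **13**, 145–147
27. Trevisan, L. (2001): Extractors and pseudorandom generators. J. ACM **48**, 860–879
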